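# Centered Laminar Signed Budgets Are Boxes up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

Signed budget uncertainty sets bound individual deviations and signed sums of deviations. Their compact robust counterparts require linear constraints and binary variables. We study general constraints and variables, for sets whose intervals are centered at one nominal vector. We prove that every such set with a laminar family of aggregates is a linear image of a box up to a scaling factor $2\mathrm e$, and that its scenarios lift linearly to that box. The factor does not depend on the size or depth of the hierarchy, and it is the best possible for such representations. Robust counterparts for box uncertainty therefore carry over with a constant loss, including those for convex quadratic constraints and for semidefinite constraints with perturbations of bounded rank. For overlapping aggregates that can be checked while storing $w$ running totals, the factor is at most $2w+2$. In contrast, linear images of sets with two crossing partitions approximate every centrally symmetric polytope. For these sets, no efficiently checkable counterpart of a convex quadratic constraint has constant conservativeness unless P = NP.

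*Key words:* Robust Optimization, Signed Budget Uncertainty, Laminar Families, Semidefinite Optimization, Forecast Reconciliation

---

## 1. Introduction

In robust optimization (RO), a constraint that is convex in the uncertain parameters is in general NP-hard to check, even over a box. One therefore replaces it by a safe approximation of its robust counterpart (RC). The quality of the approximation is measured by the factor by which it may implicitly enlarge the uncertainty set.

For boxes, this factor is often independent of the dimension. This holds for convex quadratic constraints (Nesterov 1998) and for semidefinite constraints with perturbations of bounded rank (Ben-Tal and Nemirovski 2002). With additional bounds on the parameters, the general guarantees deteriorate. For a convex quadratic constraint and $N$ two-sided bounds, the guarantee is of order $\sqrt{\log N}$ (Nemirovski et al. 1999, Ben-Tal et al. 2002).

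Bertsimas et al. (2026) advocate bounds on signed sums of deviations, which arise from the Central Limit Theorem and from hierarchical forecasts. When the aggregates form a laminar family, they obtain compact RCs for linear constraints in binary variables, extending work of Goerigk and Lendl (2021) and Yaman (2023). They leave open what happens for other variables, nonlinear constraints, and overlapping aggregates, and they ask which aggregation structures remain tractable.

We address these questions through the geometry of the uncertainty set. Our main result is that a centered laminar signed budget set is a box in disguise, up to an absolute constant. This holds although the set can be an arbitrarily thin slice of the box of individual bounds. Since the result concerns only the set, it applies to every type of constraint and variable. The resulting RCs are approximate and of polynomial size, rather than exact and compact.

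Our contributions, all for centered sets, are the following.

- We define the *box constant* of an uncertainty set and identify it with the least worst-case error inflation of a linear unbiased forecast reconciliation. Its supremum over laminar signed budget sets is exactly $2\mathrm e\approx5.44$.
- For laminar sets, we obtain semidefinite RCs whose conservativeness is independent of the hierarchy. It is at most $4.1$ for convex quadratic constraints, and at most $\pi\mathrm e\sqrt{2r}$ for semidefinite constraints with perturbations of rank at most $r$.
- For overlapping aggregates of memory $w$, such as rolling windows and crossing calendars, the box constant is at most $2w+2$. The bound allows arbitrary weights in the aggregates, and in that generality it is optimal up to a constant factor.
- Sets with two arbitrary partitions are universal. They are not within any constant of a linear image of a box, and maximizing a convex quadratic over them is NP-hard to approximate within any constant.

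The closest earlier work is in metric geometry. The box constant is the projection constant of the norm whose unit ball is the uncertainty set. For laminar sets, some absolute bound can be deduced from Lipschitz extension on trees (Matoušek 1990) or from embeddings of outerplanar graphs (Gupta et al. 2004). To our knowledge, the optimal value and the consequences for RO are new. Our proof also gives the optimal constant for Lipschitz extension from the leaves of a tree. For graphs of pathwidth $w$, Lee and Sidiropoulos (2013) give tree embeddings with distortion exponential in a power of $w$. Our bound concerns the box constant, is linear in $w$, and holds for arbitrary matrices. De Loera and Onn (2006) prove exact universality of three-way transportation polytopes. Our universality result is approximate, but needs only two-way tables with symmetric bounds.

*Outline* Section 2 introduces box representations. Section 3 treats laminar families and Section 4 overlapping ones. Section 5 concludes. The longer proofs are in the appendices.

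*Notation* We write $[n]=\{1,\dots,n\}$ and $\zeta(\mathcal P)=\sum_{j\in\mathcal P}\zeta_j$. The unit vectors are $\mathbf e_1,\dots,\mathbf e_n$, and $\mathbf e_0=0$. Euler's number is $\mathrm e$.

## 2. Robust Nonlinear Optimization with Signed Budget Uncertainty Sets

We consider a constraint
$$f(x,\zeta)\le0,\qquad\forall\zeta\in\mathcal U,\tag{1}$$
where $\zeta\in\mathbb R^n$ is the deviation from the nominal parameters. The variables $x$ may be continuous or integer. Let $\mathcal X(\mathcal U)$ be the set of solutions of (1). A set $\hat{\mathcal X}$ is an RC with *conservativeness* at most $\vartheta$ if
$$\mathcal X(\vartheta\,\mathcal U)\subseteq\hat{\mathcal X}\subseteq\mathcal X(\mathcal U).$$

### 2.1. Centered Signed Budget Uncertainty Sets

Let $S\in\mathbb R^{N\times n}$ have rank $n$ and rows $q_i^\top$, and let $\eta_i>0$ for $i\in[N]$. We study
$$\mathcal U=\{\zeta\in\mathbb R^n:\ |q_i^\top\zeta|\le\eta_i,\ i\in[N]\}.\tag{2}$$
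We call $\mathcal U$ a *centered signed budget set* if the $q_i$ are the $n$ unit vectors and the indicator vectors of some nonempty aggregate sets. It is *laminar* if any two aggregates are nested or disjoint.

Centering means that the midpoint of each aggregate interval is the sum of the individual midpoints. This holds for symmetric intervals around means or around reconciled forecasts. Section 4.2 shows that the assumption cannot be dropped.

### 2.2. Box Representations

**DEFINITION 1.** A *box representation* of $\mathcal U$ with factor $\lambda$ is a pair $B\in\mathbb R^{n\times m}$, $R\in\mathbb R^{m\times n}$, for some $m$, such that
$$BR=I,\qquad R\,\mathcal U\subseteq[-1,1]^m,\qquad B[-1,1]^m\subseteq\lambda\,\mathcal U.$$
The *box constant* $\lambda(\mathcal U)$ is the least such factor.

In particular, $\mathcal U\subseteq B[-1,1]^m\subseteq\lambda\,\mathcal U$. An optimal representation can be found by linear optimization.

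**PROPOSITION 1.** *For every set (2),*
$$\lambda(\mathcal U)=\min\Big\{\lambda:\ GS=I,\ \ \sum_{k\in[N]}|(SG)_{ik}|\,\eta_k\le\lambda\eta_i,\ i\in[N]\Big\}.\tag{3}$$

*Proof* Let $D=\operatorname{diag}(\eta)$. The inequalities in (3) say that $GD[-1,1]^N\subseteq\lambda\,\mathcal U$. Hence a feasible $G$ gives the representation $B=GD$, $R=D^{-1}S$.

Conversely, let $(B,R)$ be a representation. Each row of $R$ is bounded by $1$ on $\mathcal U$. By duality, $R=CD^{-1}S$ for a matrix $C$ whose rows have $\ell_1$-norm at most $1$. Then $G=BCD^{-1}$ is feasible. □

Problem (3) has a forecasting interpretation. A linear unbiased reconciliation replaces base forecasts $\hat z$ of the $N$ series by $SG\hat z$, where $GS=I$ (Wickramasuriya et al. 2019). If the base errors are at most $\eta_i$, the reconciled errors are at most $\lambda\eta_i$.

### 2.3. Robust Counterparts through Box Uncertainty

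**PROPOSITION 2.** *Let $(B,R)$ have factor $\lambda$. Any RC of*
$$f(x,B\xi)\le0,\qquad\forall\xi\in[-1,1]^m,$$
*with conservativeness $\vartheta$ is an RC of (1) with conservativeness at most $\lambda\vartheta$.*

*Proof* We have $\mathcal U\subseteq B[-1,1]^m$ and $B[-\vartheta,\vartheta]^m\subseteq\lambda\vartheta\,\mathcal U$. □

The lifting $R$ matters in two-stage problems. Substituting $\xi=R\zeta$ turns a feasible affine decision rule for the box into one for $\mathcal U$.

We combine Proposition 2 with the *matrix cube theorem* of Ben-Tal and Nemirovski (2002). Let $\bar A,A_1,\dots,A_m$ be symmetric matrices with $\operatorname{rank}A_k\le r$. The theorem states that the system
$$X_k\succeq\pm A_k,\quad k\in[m],\qquad\sum_kX_k\preceq\bar A,$$
is an RC of $\bar A+\sum_k\xi_kA_k\succeq0$, $\xi\in[-1,1]^m$, with conservativeness at most $\vartheta(r)$. Here $\vartheta(2)=\pi/2$ and $\vartheta(r)\le\pi\sqrt r/2$.

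Consider the convex quadratic constraint
$$\|A(x)\zeta+b(x)\|_2^2\le\beta(x)+2c(x)^\top\zeta,\qquad\forall\zeta\in\mathcal U,\tag{4}$$
where $A,b,c,\beta$ are affine in $x$.

**COROLLARY 1.** *For every set (2), constraint (4) has a semidefinite RC of polynomial size with conservativeness at most $\frac\pi2\lambda(\mathcal U)$.*

*Proof* The inequality in (4) is equivalent to
$$\begin{pmatrix}\beta+2c^\top\zeta&(A\zeta+b)^\top\\A\zeta+b&I\end{pmatrix}\succeq0.$$
After substituting $\zeta=B\xi$, the coefficient of each $\xi_k$ is supported on one row and one column. It therefore has rank at most $2$. □

## 3. Robust Nonlinear Optimization with Laminar Signed Budget Uncertainty Sets

### 3.1. Box Representation

We call $\mathbf e_a-\mathbf e_b$, with $0\le a<b\le n$, a *transfer*. It moves deviation between two parameters, or changes a single parameter.

**THEOREM 1.** *Let $\mathcal U$ range over the centered laminar signed budget sets.*

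*(a) Every $\mathcal U$ has a box representation with factor $2\mathrm e$ in which the columns of $B$ are multiples $\omega_{ab}(\mathbf e_a-\mathbf e_b)$, $\omega_{ab}>0$, of distinct transfers. It can be computed by a linear optimization problem of polynomial size.*

*(b) The factor is optimal among all box representations: $\sup_{\mathcal U}\lambda(\mathcal U)=2\mathrm e$.*

*(c) Every $\mathcal U$ has a box representation with $m=n$ and factor $24$.*

*Proof* See Appendix A. □

Part (c) says that, after an invertible change of coordinates, $\mathcal U$ lies between two cubes whose sizes differ by an absolute factor.

The idea behind part (a) is to let one parameter represent each aggregate. The total deviation of an aggregate then becomes a transfer between its representative and that of its parent. Changing representatives at every level creates too many transfers, while keeping them for too long overloads small aggregates. We change them at random, at intervals of length $s$ on a suitable clock. This costs a factor $2\mathrm e^s/s$, which is smallest at $s=1$. By part (b), no linear scheme does better on all hierarchies.

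### 3.2. Robust Counterparts

Transfers at most double the rank of a perturbation. This gives the following result.

**COROLLARY 2.** *Let $\mathcal U$ be a centered laminar signed budget set. Let $\bar A(x),A_1(x),\dots,A_n(x)$ be symmetric and affine in $x$, with $\operatorname{rank}A_j(x)\le r$ for all $x$ and $j$. Put $A_0=0$. Then*
$$X_{ab}\succeq\pm\big(A_a(x)-A_b(x)\big),\qquad\sum_{a,b}\omega_{ab}X_{ab}\preceq\bar A(x),$$
*indexed by the transfers of Theorem 1(a), is an RC of*
$$\bar A(x)+\sum_{j\in[n]}\zeta_jA_j(x)\succeq0,\qquad\forall\zeta\in\mathcal U,$$
*with conservativeness at most $2\mathrm e\,\vartheta(2r)\le\pi\mathrm e\sqrt{2r}$.*

*Proof* Combine Theorem 1(a), Proposition 2, and the matrix cube theorem. □

For example, Lyapunov stability with hierarchically bounded errors in the entries of the system matrix has $r=2$.

For constraint (4), a direct argument improves on Corollary 1. The standard RC of Ben-Tal et al. (2002) asks for $\mu\ge0$ with
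$$\begin{pmatrix}\beta(x)-\sum_i\mu_i\eta_i^2&c(x)^\top&b(x)^\top\\c(x)&\sum_i\mu_iq_iq_i^\top&A(x)^\top\\b(x)&A(x)&I\end{pmatrix}\succeq0.\tag{5}$$

**THEOREM 2.** *Let $\mathcal U$ be a centered laminar signed budget set. For every $Q\succeq0$,*
$$\max\{\operatorname{tr}QX:\ X\succeq0,\ q_i^\top Xq_i\le\eta_i^2,\ i\in[N]\}\ \le\ 4\pi\max_{\zeta\in\mathcal U}\zeta^\top Q\zeta.\tag{6}$$
*Moreover, (5) is an RC of (4) with conservativeness at most $4.1$.*

*Proof* See Appendix B. □

The guarantee of Ben-Tal et al. (2002) for (5) is $\sqrt{2\ln(6N)}$, which exceeds $4.1$ once $N\ge750$.

## 4. Robust Nonlinear Optimization with Overlapping Aggregates

### 4.1. Aggregates of Bounded Memory

We say that $S$ has *memory* at most $w$ if its rows can be ordered so that
$$\dim\big(\operatorname{span}(q_1,\dots,q_i)\cap\operatorname{span}(q_{i+1},\dots,q_N)\big)\le w,\qquad i\in[N-1].$$
This is the path-width of the matroid of rows. Informally, $w$ running totals carry all the information that the earlier bounds share with the later ones.

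**EXAMPLE 1.** Let $j\in[n]$ index time. Together with the individual bounds, each of the following has memory at most $r+1$:

- bounds on all cumulative totals and on all windows of at most $r$ periods;
- bounds on $r$ partitions of the horizon into intervals, such as weeks and months, which need not be nested;
- bounds on the states of a time-varying linear system with $r$ states, input $\zeta$, and zero initial state.

To see this, sort the rows by the period in which they end. At a cut in period $t$, the earlier rows are supported on $[t]$. The restrictions of the later rows to $[t]$ span at most $r+1$ dimensions.

**THEOREM 3.** *Every set (2) of memory at most $w$ satisfies $\lambda(\mathcal U)\le2w+2$. For every $w\ge1$, there is such a set with entries of $S$ in $\{-1,0,1\}$ and $\lambda(\mathcal U)\ge w/2$.*

*Proof* See Appendices C.1 and C.2. □

By Corollary 1, constraint (4) then has an RC with conservativeness at most $\pi(w+1)$, whatever the horizon.

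### 4.2. Two Crossing Partitions

Regular crossings are harmless. Suppose that a full table is bounded on all products of sets from two hierarchies, with half-widths of product form. Then $S=S_1\otimes S_2$ and $\eta=\eta^1\otimes\eta^2$, and $G=G_1\otimes G_2$ in (3) gives $\lambda(\mathcal U)\le(2\mathrm e)^2$.

Irregular crossings behave very differently. A *two-way set* is a centered signed budget set whose aggregates form two partitions of $[n]$, such as the rows and columns of a sparse table.

**THEOREM 4.** *Let $\mathcal K=-\mathcal K\subset\mathbb R^d$ be a full-dimensional rational polytope, and let $\varepsilon>0$. There are a two-way set $\mathcal U$ and a linear map $T$, both with rational data, such that*
$$\mathcal K\subseteq T\,\mathcal U\subseteq(1+\varepsilon)\mathcal K.$$

*Proof* See Appendix C.3. □

The construction is exponential in the number of facets of $\mathcal K$. We only need it for polytopes of fixed size.

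**COROLLARY 3.** *Let $\kappa\ge1$ be any constant.*

*(a) For some two-way set $\mathcal U$, no matrix $B$ satisfies $\mathcal U\subseteq B[-1,1]^m\subseteq\kappa\,\mathcal U$.*

*(b) Approximating $\max_{\zeta\in\mathcal U}\|A\zeta\|_2$ within factor $\kappa$ over two-way sets is NP-hard. Unless P = NP, constraint (4) over these sets has no RC with conservativeness $\kappa$ whose membership can be tested in polynomial time.*

*Proof* See Appendix C.4. □

The hardness in part (b) is inherited from products of $\ell_1$-balls. Such a product is a laminar set with budgets on absolute deviations. It is also a linear image of a product of simplices, which is a laminar signed budget set that is not centered. Hence both the signs and the centering are needed in Section 3.

## 5. Conclusions

For centered signed budgets, the aggregation structure decides whether the approximation theory of box uncertainty carries over. One hierarchy costs a factor of at most $2\mathrm e$, memory $w$ costs at most $2w+2$, and two arbitrary partitions admit no constant. The first two bounds hold for all constraints and all types of variables.

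The constant $2\mathrm e$ is optimal for box representations. We do not claim that the conservativeness bounds in Corollary 2 and Theorem 2 are optimal. Future research could determine these constants, characterize all aggregation structures with bounded box constant, and test the RCs numerically.

## Appendix A: Proofs for the Laminar Box Representation

We represent the family by a tree. It has a leaf for each $j\in[n]$, a node for each aggregate, and a root $0$ above the maximal sets. A node $v\ne0$ has a parent $p(v)$, a set $\mathcal P_v$, a row $q_v$, and a half-width $\eta_v$. The nodes $0,1,\dots,n$ are the *terminals*.

If the edge above $v$ has length $\ell_v>0$, the tree distance between terminals is
$$d(a,b)=\sum_{u\ne0}\ell_u\,|q_u^\top(\mathbf e_a-\mathbf e_b)|.\tag{7}$$
A *labeling* is a map $\varphi$ from nodes to terminals that fixes every terminal.

### A.1. Proof of Theorem 1(a)

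The random shift below is analogous to the optimal randomized strategy for online bidding (Chrobak et al. 2008).

**LEMMA 1.** *For all positive edge lengths, there is a random labeling with*
$$\mathbb E\,d\big(\varphi(v),\varphi(p(v))\big)\le2\mathrm e\,\ell_v,\qquad v\ne0.$$

*Proof* Regard the edges as intervals. For a nonterminal point $x$, let $b(x)$ be a nearest leaf below $x$, and let $h(x)=d(x,b(x))$. Define the clock $t(x)=\int ds/h$, integrating along the path from the root to $x$.

If $y$ is above $x$, then $h(y)\le d(y,x)+h(x)$. Applying this along the path from $y$ to $x$ gives
$$t(x)-t(y)\ge\int_0^{d(y,x)}\frac{ds}{s+h(x)}=\ln\frac{d(y,x)+h(x)}{h(x)}.$$
Therefore, also when $y$ is the root,
$$t(x)-t(y)\le1\quad\Longrightarrow\quad d(y,x)+h(x)\le\mathrm e\,h(x).\tag{8}$$

Draw $\theta$ uniformly from $(0,1)$, and call $x$ a *checkpoint* if $t(x)\in\theta+\mathbb Z$. Label each point by $b(y)$, where $y$ is the last checkpoint at or above it. Use the label $0$ if there is none. The clock diverges on the edge above a leaf $j$, so all points near $j$ have label $j$. We give $j$ the same label.

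Going down, the label changes only at checkpoints. If $y$ and $x$ are consecutive checkpoints, then by (8),
$$d(b(y),b(x))\le h(y)+d(y,x)+h(x)\le2\big(d(y,x)+h(x)\big)\le2\mathrm e\,h(x).$$
At the first checkpoint $x$ of a path, the change is $d(0,x)+h(x)\le\mathrm e\,h(x)$.

Checkpoints have unit intensity in $t$. The expected total change on the edge above $v$ is thus at most $\int2\mathrm e\,h\,dt=2\mathrm e\,\ell_v$. □

For a labeling $\varphi$, let $g_v^\varphi=\mathbf e_{\varphi(v)}-\mathbf e_{\varphi(p(v))}$. Then
$$\sum_{v\ne0}(q_v^\top\zeta)\,g_v^\varphi=\zeta,\tag{9}$$
because the coefficient of $\zeta_j$ telescopes to $\mathbf e_j-\mathbf e_0$.

We pass from distances to loads by the minimax argument of Räcke (2008). One player chooses $\varphi$ and the other chooses a row $u$. The first player pays $\eta_u^{-1}\sum_v\eta_v|q_u^\top g_v^\varphi|$.

Given a mixed strategy $\mu>0$ on the rows, set $\ell_u=\mu_u/\eta_u$. By (7), the payment is $\sum_v\eta_v\,d(\varphi(v),\varphi(p(v)))$. Under Lemma 1, its expectation is at most $2\mathrm e\sum_v\eta_v\ell_v=2\mathrm e$. By continuity in $\mu$, the value of this finite game is at most $2\mathrm e$. Hence one distribution on labelings satisfies
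$$\mathbb E\sum_v\eta_v|q_u^\top g_v^\varphi|\le2\mathrm e\,\eta_u\qquad\text{for all }u.\tag{10}$$

For $a<b$, let $c_{ab,v}=\mathbb P(g_v^\varphi=\mathbf e_a-\mathbf e_b)-\mathbb P(g_v^\varphi=\mathbf e_b-\mathbf e_a)$ and $\omega_{ab}=\sum_v\eta_v|c_{ab,v}|$. By (9) and (10), these numbers solve the following system with $\lambda=2\mathrm e$:
$$\sum_{a<b}\sum_vc_{ab,v}(\mathbf e_a-\mathbf e_b)q_v^\top=I,\qquad\omega_{ab}\ge\sum_v\eta_v|c_{ab,v}|,\qquad\sum_{a<b}\omega_{ab}|q_u^\top(\mathbf e_a-\mathbf e_b)|\le\lambda\eta_u.$$
Minimizing $\lambda$ over this system is a linear optimization problem of polynomial size.

Take any solution and discard the pairs with $\omega_{ab}=0$. Let $B$ have columns $\omega_{ab}(\mathbf e_a-\mathbf e_b)$, and let $R$ have rows $\omega_{ab}^{-1}\sum_vc_{ab,v}q_v^\top$. The three conditions of the system give the three conditions of Definition 1. □

### A.2. Proof of Theorem 1(b)

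Fix $\rho>1$, integers $b,L\ge2$, and $0<\varepsilon\le\rho^{-L}$. Take the complete $b$-ary hierarchy on $b^L$ parameters, with the leaves at height $0$ and $[n]$ at height $L$. Nodes at height $k$ have equal half-widths, with sum $W_k=\rho^{-k}$ for $k<L$ and $W_L=\varepsilon$.

Let $G$ be optimal in (3), with columns $g_v$ and value $\lambda\le2\mathrm e$. Let $v_0$ be a uniformly random leaf, with ancestors $v_1,\dots,v_L$. Summing the inequalities of (3) over the rows at height $k$ gives
$$\sum_{j=0}^LW_j\,\mathbb E\sum_{u\text{ at height }k}|g_{v_j}(\mathcal P_u)|\le\lambda W_k.\tag{11}$$
Define $\gamma(j,i)=\mathbb E\,g_{v_j}(\mathcal P_{v_i})$.

*Step 1: unbiasedness.* Since $GS=I$, we have $\sum_jg_{v_j}=\mathbf e_{v_0}$. Hence $\sum_j\gamma(j,i)=1$ for every $i$.

For $j>i$, conditioning on $v_{i+1}$ gives $\gamma(j,i)=\gamma(j,i+1)/b$. Since $W$ is nonincreasing, (11) with $k=i+1$ gives $\sum_{j\le i}|\gamma(j,i+1)|\le\lambda$. Therefore, for $i<L$,
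$$\sum_{j\le i}\gamma(j,i)=1-\frac1b\Big(1-\sum_{j\le i}\gamma(j,i+1)\Big)\ge1-\frac{1+2\mathrm e}b.\tag{12}$$

*Step 2: the load at each height.* For $j,k<L$, let
$$M(j,k)=\max\{|\gamma(j,i)|:\ \max(j,k)\le i<L\}.$$
If $i\ge k$, both $\mathcal P_{v_i}$ and its complement are unions of sets at height $k$. Thus
$$\sum_{u\text{ at height }k}|g_{v_j}(\mathcal P_u)|\ge2|g_{v_j}(\mathcal P_{v_i})|-|g_{v_j}([n])|.$$
Insert this in (11), and bound the last term using (11) at height $L$. Multiplying by $\rho^k$ gives
$$2\sum_{j<L}\rho^{k-j}M(j,k)\le\lambda(1+\varepsilon\rho^L),\qquad k<L.\tag{13}$$

*Step 3: summing over heights.* Let $\alpha_0=\rho/(\rho-1)$ and $\alpha_k=1$ for $1\le k<L$. Then $\sum_{k\le r}\alpha_k\rho^k=\rho^{r+1}/(\rho-1)$.

Fix $j$. The function $M(j,\cdot)$ is nonincreasing, and constant on $k\le j$. So $M(j,k)=\sum_{r=\max(j,k)}^{L-1}\beta_r$ for some $\beta_r\ge0$. Using $\rho^s\ge\mathrm e\,s\ln\rho$, we obtain
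$$\sum_{k<L}\alpha_k\rho^{k-j}M(j,k)=\sum_{r=j}^{L-1}\beta_r\frac{\rho^{r-j+1}}{\rho-1}\ge\frac{\mathrm e\ln\rho}{\rho-1}\sum_{r=j}^{L-1}(r-j+1)\beta_r.$$
The last sum equals $\sum_{i=j}^{L-1}M(j,i)$, which is at least $\sum_{i=j}^{L-1}\gamma(j,i)$. Summing over $j$ and using (12) and (13),
$$\lambda(1+\varepsilon\rho^L)\Big(L+\frac1{\rho-1}\Big)\ge2\mathrm e\,\frac{\ln\rho}{\rho-1}\,L\Big(1-\frac{1+2\mathrm e}b\Big).$$
Let $\varepsilon\to0$, $b\to\infty$, $L\to\infty$, and $\rho\to1$, in this order. Then $\sup_{\mathcal U}\lambda(\mathcal U)\ge2\mathrm e$. □

**REMARK 1.** By Lemma 1, a $1$-Lipschitz map $F$ from the terminals to a normed space has the $2\mathrm e$-Lipschitz extension $v\mapsto\mathbb E\,F(\varphi(v))$. No constant $c<2\mathrm e$ works for all trees. Otherwise, extend $a\mapsto\mathbf e_a$ in the norm $\sum_u\ell_u|q_u^\top\cdot|$. The increments of the extension satisfy (9), and the minimax argument gives $\lambda(\mathcal U)\le c$, contradicting part (b).

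### A.3. Proof of Theorem 1(c)

We first remove nearly redundant bounds, as in the slack structure of Gupta et al. (2004). Keep all leaves and process the aggregates from the bottom up. Let $\mathcal C(v)$ be the maximal kept nodes strictly below $v$, and let $\sigma_v=\sum_{c\in\mathcal C(v)}\eta_c$. Keep $v$ if and only if $\sigma_v\ge2\eta_v$. The kept bounds define a set $\mathcal U'$ with $\mathcal U\subseteq\mathcal U'\subseteq2\,\mathcal U$.

As new coordinates, take $\zeta(\mathcal P_r)$ for each maximal kept node $r$, and for each kept aggregate $v$ the vector
$$y^v_c=\zeta(\mathcal P_c)-\frac{\eta_c}{\sigma_v}\zeta(\mathcal P_v),\qquad c\in\mathcal C(v).$$
Each $y^v$ has sum zero. Any choice of the totals and of zero-sum vectors determines $\zeta$ from the top down, so this change of coordinates is a bijection.

Let $\mathcal Z_v=\{y:\sum_cy_c=0,\ |y_c|\le\eta_c\}$. Let $\mathcal W$ be the product of all $\mathcal Z_v$ and all $[-\eta_r,\eta_r]$. Since $\eta_v/\sigma_v\le1/2$, we have $\mathcal U'\subseteq\frac32\mathcal W$. Induction from the top gives $\mathcal W\subseteq2\,\mathcal U'$. Hence
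$$\tfrac14\mathcal W\subseteq\mathcal U\subseteq\tfrac32\mathcal W.$$

It remains to approximate each nontrivial $\mathcal Z_v$ by a parallelepiped within factor $4$. Eliminating one coordinate turns $\mathcal Z_v$ into
$$\mathcal Z=\{y\in\mathcal B:\ |\mathbf 1^\top y|\le s\,\mathbf 1^\top h\},\qquad\mathcal B=\{y:\ |y|\le h\},$$
where $h$ lists the remaining half-widths and $s\in(0,1]$. Define
$$Hy=y-(1-s)\frac{\mathbf 1^\top y}{\mathbf 1^\top h}h,\qquad\text{so that}\qquad H^{-1}y=y+\frac{1-s}s\,\frac{\mathbf 1^\top y}{\mathbf 1^\top h}h.$$
Since $\mathbf 1^\top Hy=s\mathbf 1^\top y$, we have $H\mathcal B\subseteq2\mathcal Z$. Also $H^{-1}\mathcal Z\subseteq2\mathcal B$. The total factor is $6\cdot4=24$. □

## Appendix B: Proof of Theorem 2

We use the tree of Appendix A.

**LEMMA 2.** *Let $z_0,\dots,z_n$ be points of a Hilbert space with $\|z_a-z_b\|\le d(a,b)$. For any weights $w_v>0$, there are points $z_v$ at the other nodes such that*
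$$\sum_{v\ne0}w_v\|z_v-z_{p(v)}\|^2\le8\sum_{v\ne0}w_v\ell_v^2.$$

*Proof* Let $E_v(y)$ be the minimum contribution of $v$ and its descendants to the left side, given $z_{p(v)}=y$. Let $\Sigma_v$ be the sum of $w_u\ell_u^2$ over the same nodes. We show by induction that there are $C_v>0$, $k_v\ge0$, and a distribution $\nu_v$ on the leaves below $v$ with
$$E_v(y)=C_v\,\mathbb E_{j\sim\nu_v}\|y-z_j\|^2+k_v,\qquad k_v+4C_v\,\mathbb E_{j\sim\nu_v}d(p(v),j)^2\le8\Sigma_v.\tag{14}$$
For a leaf, take $C_v=w_v$ and $k_v=0$.

For another node, write $w=w_v$ and $\ell=\ell_v$. Summing over its children $c$, put
$$C=\sum_cC_c,\qquad k=\sum_ck_c,\qquad\nu_v=\sum_c\frac{C_c}C\nu_c,\qquad s^2=\mathbb E_{j\sim\nu_v}d(v,j)^2.$$
The induction hypothesis gives $k+4Cs^2\le8\sum_c\Sigma_c$.

Minimizing over $z_v$ gives the identity in (14), with $C_v=Cw/(C+w)$ and $k_v=k+(C-C_v)V$. Here $V$ is the variance of $z_j$ under $\nu_v$. For independent $i,j\sim\nu_v$,
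$$V=\tfrac12\mathbb E\|z_i-z_j\|^2\le\tfrac12\mathbb E\big(d(v,i)+d(v,j)\big)^2\le2s^2.$$
Also $\mathbb E\,d(p(v),j)^2\le(s+\ell)^2$. The left side of the inequality in (14) therefore exceeds $k+4Cs^2$ by at most
$$-2(C-C_v)s^2+8C_vs\ell+4C_v\ell^2\le\Big(\frac{8C_v^2}{C-C_v}+4C_v\Big)\ell^2=\frac{8w^2+4Cw}{C+w}\,\ell^2\le8w\ell^2.$$
This proves (14). For each child $v$ of the root, (14) gives $E_v(z_0)\le8\Sigma_v$. □

*Proof of (6).* Let $X$ attain the left side of (6), with value SDP, and let $\mathrm{OPT}=\max_{\mathcal U}\zeta^\top Q\zeta$. Draw $\Gamma\sim N(0,X)$, and set $z=Q\Gamma$ and $z_0=0$. By duality,
$$\max_{\zeta\in\mathcal U}z^\top\zeta=\min\Big\{\sum_v\eta_v|y_v|:\ \sum_vy_vq_v=z\Big\}.$$
Choose a measurable minimizer, and let $\ell_v=\mathbb E|y_v|+\delta$ with $\delta>0$. By the Cauchy–Schwarz inequality,
$$\sum_v\eta_v\,\mathbb E|y_v|=\mathbb E\max_{\zeta\in\mathcal U}\zeta^\top Q\Gamma\le\sqrt{\mathrm{OPT}\cdot\mathrm{SDP}}.\tag{15}$$

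By (7), $\mathbb E|z_a-z_b|\le d(a,b)$. These differences are centered Gaussian, so $\|z_a-z_b\|_{L^2}\le\sqrt{\pi/2}\,d(a,b)$. Apply Lemma 2 in $L^2$, after rescaling, with $w_v=\eta_v/\ell_v$. The increments $\bar y_v=z_v-z_{p(v)}$ satisfy
$$\sum_v\bar y_vq_v=z,\qquad\sum_v\frac{\eta_v}{\ell_v}\|\bar y_v\|_{L^2}^2\le4\pi\sum_v\eta_v\ell_v.$$
Since $\|q_v^\top\Gamma\|_{L^2}\le\eta_v$,
$$\mathrm{SDP}=\mathbb E\,z^\top\Gamma=\sum_v\mathbb E\big[\bar y_v\,q_v^\top\Gamma\big]\le\sum_v\eta_v\|\bar y_v\|_{L^2}\le\sqrt{4\pi}\sum_v\eta_v\ell_v.$$
Letting $\delta\to0$ and using (15) gives (6).

*Conservativeness of (5).* Fix $x$. Put $Q=A^\top A$, $h=A^\top b-c$, and $\gamma=\beta-\|b\|_2^2$. By a Schur complement and semidefinite duality, (5) is solvable if and only if
$$\operatorname{tr}QX+2h^\top\xi\le\gamma\quad\text{whenever }X\succeq\xi\xi^\top\text{ and }q_i^\top Xq_i\le\eta_i^2,\ i\in[N].\tag{16}$$
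Slater's condition holds because $\eta>0$. Taking $X=\xi\xi^\top$ shows that (16) implies (4).

Conversely, suppose that (4) holds on $\vartheta\,\mathcal U$. By symmetry, $\vartheta^2\zeta^\top Q\zeta+2\vartheta|h^\top\zeta|\le\gamma$ for all $\zeta\in\mathcal U$. Every $\xi$ in (16) lies in $\mathcal U$. By (6), the left side of (16) is at most $(4\pi/\vartheta^2+1/\vartheta)\gamma$. For $\vartheta=4.1$, this is at most $\gamma$. □

## Appendix C: Proofs for Overlapping Aggregates

### C.1. Upper Bound in Theorem 3

The proof adapts the Hankel operator argument that Boyd and Doyle (1987) used for time-invariant systems.

Rescale the rows so that $\eta=\mathbf 1$. By (3) and the minimax theorem, it suffices to find, for each probability vector $\mu>0$, a matrix $G$ with $GS=I$ and
$$\sum_{i,k}\mu_i|(SG)_{ik}|\le2w+2.$$
Vectors $\mu$ with zero entries follow by mixing with a vanishing multiple of the uniform vector.

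We take weighted least squares: $G=(S^\top DS)^{-1}S^\top D$ with $D=\operatorname{diag}(\mu)$. Order the rows as in the definition of memory, and divide $[0,1]$ into consecutive intervals $I_i$ of length $\mu_i$. Let $\mathcal F\subset L^2[0,1]$ consist of the step functions with value $q_i^\top\zeta$ on $I_i$, for $\zeta\in\mathbb R^n$. The orthogonal projection $P$ onto $\mathcal F$ has the symmetric kernel
$$H(s,t)=q_i^\top(S^\top DS)^{-1}q_k,\qquad s\in I_i,\ t\in I_k.$$
Extend $H$ by zero outside $[0,1]^2$. Substituting $s=\tau-r$ and $t=\tau+r$ gives
$$\sum_{i,k}\mu_i|(SG)_{ik}|=\iint|H(s,t)|\,ds\,dt=4\int_0^1\!\!\int_0^\infty|H(\tau-r,\tau+r)|\,dr\,d\tau.\tag{17}$$

Fix $\tau$ in the interior of some $I_i$. Let $P_\tau$ be the block of $P$ that maps $L^2[\tau,1]$ to $L^2[0,\tau]$. It is also a block of $P-\frac12I$, so $\|P_\tau\|\le\frac12$.

To bound its rank, decompose $\mathcal F$ orthogonally into the functions supported on $[0,\tau]$, those supported on $[\tau,1]$, and a remainder. Only the remainder contributes to $P_\tau$. Its dimension is
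$$\operatorname{rank}(q_1,\dots,q_i)+\operatorname{rank}(q_i,\dots,q_N)-n\le w+1.$$

The singular value decomposition now gives
$$H(s,t)=\sum_k\sigma_kf_k(s)g_k(t),\qquad s<\tau<t,$$
with at most $w+1$ terms, $0\le\sigma_k\le\frac12$, and step functions $f_k,g_k$ of unit $L^2$-norm. By the Cauchy–Schwarz inequality, the inner integral in (17) is at most $\sum_k\sigma_k\le(w+1)/2$. Hence (17) is at most $2w+2$. □

### C.2. Lower Bound in Theorem 3

We use alternate levels of the Haar system, as Dilworth et al. (2020) do for diamond graphs.

Index the rows by $\omega\in\{\pm1\}^{2w}$, in lexicographic order. Index the columns by the sign strings $\sigma$ of even length less than $2w$. Set $S_{\omega\sigma}=\omega_{|\sigma|+1}$ if $\sigma$ is a prefix of $\omega$, and $S_{\omega\sigma}=0$ otherwise. Let $\eta=\mathbf 1$.

The columns are orthogonal. A column that is nonzero on both sides of a cut is a prefix of the last row before the cut. There are at most $w$ such columns, so the memory is at most $w$.

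Let $P$ be the orthogonal projection onto the column space. The entry $P_{\omega\omega'}$ depends only on the length $k$ of the longest common prefix of $\omega$ and $\omega'$. For $k<2w$,
$$2^{2w}P_{\omega\omega'}=\sum_{i<k,\ i\text{ even}}2^i-2^k\,\mathbf 1[k\text{ even}].$$
For fixed $\omega$, a fraction $2^{-k-1}$ of the $\omega'$ have this value of $k$. Each even $k$ thus contributes at least $1/3$ to the absolute row sum, and each odd $k$ at least $1/4$. Every absolute row sum is at least $w/2$.

Let $W$ be the entrywise sign of $P$. It is a linear combination of the matrices that indicate agreement on the first $k$ symbols. Each of these has every column of $S$ as an eigenvector. Hence $WS=S\Lambda$ for a diagonal $\Lambda$, and $\operatorname{tr}(WSG)=\operatorname{tr}\Lambda$ whenever $GS=I$. Since $P$ is itself of the form $SG$,
$$\sum_{\omega,\omega'}|(SG)_{\omega\omega'}|\ge\operatorname{tr}(WSG)=\operatorname{tr}(WP)=\sum_{\omega,\omega'}|P_{\omega\omega'}|.$$
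Some row of $SG$ therefore has absolute sum at least $w/2$. □

### C.3. Proof of Theorem 4

Write
$$\mathcal K=\operatorname{conv}\{\pm t^1,\dots,\pm t^r\}=\{t:\ |s_k^\top t|\le1,\ k\in[m]\},$$
where the $t^i$ are vertices. Choose an integer $\Delta\ge1$ such that all numbers $a^i_k=\Delta\,s_k^\top t^i$ are integers. Then $a^i\in\mathbb Z^m$ is nonzero and $|a^i_k|\le\Delta$.

*A network.* For an integer $M\ge1$, take the vertex set $\{1-\Delta,\dots,M+\Delta\}^m$. Whenever both ends are vertices, include

- a *long arc of type $i$* from $p$ to $p+a^i$, with capacity $1$;
- a *short arc of type $k$* from $p$ to $p+\mathbf e_k$, with capacity $\Delta$.

Let $\mathcal C$ be the set of circulations whose absolute value on each arc is at most its capacity. For $f\in\mathcal C$, let $F_i$ be the total flow on long arcs of type $i$, and $Y_k$ the total flow on short arcs of type $k$. Define $Tf=M^{-m}\sum_iF_it^i$.

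*Upper inclusion.* By flow conservation, the sum over all arcs of flow times displacement is zero. Its $k$th coordinate reads $\sum_ia^i_kF_i+Y_k=0$. Hence
$$|s_k^\top Tf|=\frac{|Y_k|}{\Delta M^m}\le\Big(1+\frac{2\Delta}M\Big)^m.$$
For large $M$, we get $T\mathcal C\subseteq(1+\varepsilon/2)\mathcal K$.

*Lower inclusion.* Fix $i$. Consider the closed walk that goes from $0$ to $a^i$ along a long arc, and returns by unit steps, one coordinate at a time. It uses at most $\Delta$ short arcs of each type, forward or backward.

Send one unit of flow around its translate by each $p\in[M]^m$. All translates stay in the network. Each long arc is used at most once and each short arc at most $\Delta$ times. The result is a circulation $f\in\mathcal C$ with $Tf=t^i$. By symmetry and convexity, $\mathcal K\subseteq T\mathcal C$.

*A two-way set.* Introduce one parameter for each end of each arc, with half-width equal to the capacity. Partition the parameters once by arcs and once by vertices. Give all aggregates half-width $\delta$, and call the resulting set $\mathcal U_\delta$. Let $T$ act on the parameters at the heads of the arcs.

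For $\delta=0$, the two parameters of an arc are opposite and the vertex bounds express flow conservation. So $\mathcal U_0$ is a copy of $\mathcal C$. As $\delta\downarrow0$, the compact sets $\mathcal U_\delta$ decrease to $\mathcal U_0$. Hence $\mathcal K\subseteq T\,\mathcal U_\delta\subseteq(1+\varepsilon)\mathcal K$ for a small rational $\delta>0$. □

### C.4. Proof of Corollary 3

Let $\mathcal K$ be the unit $\ell_1$-ball in $\mathbb R^d$. Take $\mathcal U$ and $T$ from Theorem 4 with $\varepsilon=1$.

(a) Suppose that $B$ exists, and let $g_k$ be the columns of $TB$. Then $\mathcal K\subseteq TB[-1,1]^m\subseteq2\kappa\mathcal K$. Compare support functions, first at the unit vectors and then at a uniformly random sign vector $\sigma$. Khintchine's inequality gives
$$d\le\sum_k\|g_k\|_1\le\sqrt d\sum_k\|g_k\|_2\le\sqrt{2d}\ \mathbb E\sum_k|\sigma^\top g_k|\le2\kappa\sqrt{2d}.$$
This fails for $d>8\kappa^2$.

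(b) We use the real version of Briët et al. (2017, Theorem 3.1 of the arXiv version). Let $0<\tau<1$, and let $\phi_d:\mathbb R^d\to X_d$ be linear maps into finite-dimensional normed spaces with the following properties:

- $\|\phi_d(a)\|\le\|a\|_2$ for all $a$, with equality at the unit vectors;
- for each $\epsilon>0$ there is $\delta>0$, independent of $d$, such that $\|\phi_d(a)\|>(\tau+\epsilon)\|a\|_2$ implies $\|a\|_4>\delta\|a\|_2$.

The theorem states that for each $\epsilon'>0$ there is a $d$ for which the following is NP-hard: approximate, to a ratio better than $\tau+\epsilon'$, the norm of a given operator from a Euclidean space to an $\ell_1$-sum of copies of $X_d$.

The identity map into $X_d=\ell_\infty^d$ has these properties for every $\tau$, because $\|a\|_4\ge\|a\|_\infty$. Pass to the adjoint operator. For a suitable constant $d$, it is then NP-hard to approximate
$$\max\{\|At\|_2:\ t\in\mathcal K\times\dots\times\mathcal K\}$$
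within factor $2\kappa$.

Replace each copy of $\mathcal K$ by $T\,\mathcal U$. This changes the value by a factor of at most $2$ and the size by a constant factor. A product of two-way sets is again a two-way set, which proves the hardness claim.

Finally, apply an RC with conservativeness $\kappa$ to $\|A\zeta\|_2^2\le\beta$. Its membership test distinguishes $\max_{\mathcal U}\|A\zeta\|_2\le\sqrt\beta/\kappa$ from $\max_{\mathcal U}\|A\zeta\|_2>\sqrt\beta$. A polynomial-time test would therefore give a constant-factor approximation, and hence P = NP. □
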